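\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\E}{\mathcal E}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\ca}{{\check{\boldsymbol\alpha}}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bw}{\mathbf w}
\newcommand{\TGV}{\mathrm{TGV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\BD}{\mathrm{BD}}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator*{\einf}{ess\,inf}

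\title[TGV with discontinuous weights]{Dualization of Total Generalized Variation\\ with Discontinuous Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weighted Total Generalized Variation (TGV) has a dual form, a supremum over constrained tensor fields, and a primal form, a minimum over fields of bounded deformation. Hinterm\"uller, Papafitsoros, Rautenberg and Sun proved that the two agree at second order for continuous positive weights, and left the case of $W^{1,1}$ weights open. We prove the identity for weights of bounded variation, for every order and for all tensor norms. The first-order weight may vanish. On the Sobolev scale $W^{s,\tau}$, $0<s\le1$, the identity holds for all bounded, uniformly positive weights exactly when $s=1$ or $s\tau>1$. The main tool is an averaged truncation of tensor fields, which gives lower semicontinuity of the weighted total deformation. We also obtain the predual problem, its optimality conditions, and the solvability of the unregularized bilevel problem with $H^1$ weights in every dimension.
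\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the image reconstruction problem
\begin{equation}\label{P}
\text{minimize}\quad \frac12\|Tu-f\|_{L^2(\Om)}^2+\TGV^k_\ba(u)\quad\text{over }u\in L^{q'}(\Om)
\end{equation}
with discontinuous weights $\ba=(\alpha_0,\dots,\alpha_{k-1})$. Throughout, $\Om\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain, $k\ge1$, $1<q<\infty$ and $q'=q/(q-1)$. The operator $T:L^{q'}(\Om)\to L^2(\Om)$ is linear and bounded, and $f\in L^2(\Om)$. A \emph{weight} is a nonnegative element of $L^\infty(\Om)$. The regularizer is
\begin{equation}\label{TGV}
\begin{gathered}
\TGV^k_\ba(u)=\sup_{p\in K_\ba}\int_\Om u\,\di^kp\,dx,\\
K_\ba=\big\{p\in W_0^q(\di^k;\Om):\ |\di^lp|\le\alpha_l\text{ a.e. for }0\le l<k\big\}.
\end{gathered}
\end{equation}
The fields $p$ take values in the symmetric $k$-tensors, and $|\cdot|$ is an arbitrary norm on each tensor space, with dual norm $|\cdot|_*$. The function spaces are recalled in Section~\ref{s:dual}.

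TGV was introduced for constant weights by Bredies, Kunisch and Pock \cite{BKP}, and its theory for general order is due to Bredies and Holler \cite{Br,BH}. Hinterm\"uller, Papafitsoros, Rautenberg and Sun \cite{HPRS} dualized \eqref{P} for $k=2$, $q=d$ and positive weights in $C(\overline\Om)$. They showed that smooth fields suffice in \eqref{TGV} and that
\begin{equation}\label{two}
\TGV^2_\ba(u)=\min_{w\in\BD(\Om)}\int_\Om\alpha_1\,d|Du-w|_*+\int_\Om\alpha_0\,d|\E w|_* ,
\end{equation}
and they derived the predual problem with its optimality system. Their bilevel scheme, however, optimizes over weights in $H^1(\Om)$, which need not be continuous. In \cite[Section 5.1]{HPRS} they point out that $W^{1,1}$ weights can be handled for Total Variation (TV), and they leave the TGV case open.

For TV, the theory of Hinterm\"uller, Holler and Papafitsoros \cite{HHP} covers bounded BV weights. It rests on the relaxation theorems of Bouchitt\'e and Dal Maso \cite{BDM} and of Amar, De Cicco and Fusco \cite{ADF}, which concern scalar functions. Beyond TV, Pagliari, Papafitsoros, Rai\c t\u a and Vikelis \cite{PPRV} treat general differential operators with continuous weights, and solve bilevel problems over equicontinuous families. Davoli, Ferreira, Fonseca and Iglesias \cite{DFFI} study second-order TGV with discontinuous, in particular piecewise constant, weights. They use Lipschitz test fields, which replace a weight by its lower semicontinuous envelope. For a generic $H^1$ weight this changes the functional, as we show in Proposition~\ref{p:generic}. De Cicco and Scilla \cite{DS} prove lower semicontinuity of surface energies with $W^{1,1}$ or BV coefficients in $GSBD^p$, where the bulk strain is controlled superlinearly.

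Our main result, Theorem~\ref{t:main}, states that
\begin{equation}\label{main}
\TGV^k_\ba(u)=\min_{w_1,\dots,w_{k-1}}\ \sum_{j=1}^k\int_\Om\check\alpha_{k-j}\,d|\E w_{j-1}-w_j|_*,\qquad w_0=u,\quad w_k=0,
\end{equation}
for a class of weights containing $\BV(\Om)\cap L^\infty(\Om)$. Here $\check\alpha$ is an explicit representative of $\alpha$, equal at a jump to the smaller of the two traces. The weights $\alpha_0,\dots,\alpha_{k-2}$ are bounded away from zero, while $\alpha_{k-1}$ may vanish on part of $\Om$. This answers the question of \cite{HPRS}. The class also contains all weights in $W^{s,\tau}(\Om)$ with $s\tau>1$. For $0<s<1$ and $s\tau\le1$ we give a weight for which \eqref{main} fails with every representative, so the result is sharp on the Sobolev scale.

The main difficulty is the lower semicontinuity of $w\mapsto\int\check\alpha\,d|\E w|_*$. Integration by parts produces the product of $\nabla\alpha\in L^1$ with the unbounded field $w$. A scalar function can be truncated, but for a vector field the symmetrized gradient of a truncation is not controlled by $\E w$. It is possible to truncate a component $w\cdot\xi$ and differentiate it in the direction $\xi$. This idea underlies Dal Maso's space $GBD$ \cite{DM} and is used for surface energies in \cite{FPS,DS}. Our new step is to truncate logarithmically slowly and to average over all directions. The result then acts on $\E w$ almost like a scalar cut-off, so no constant is lost, whatever the norm and the tensor order.

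\subsection*{Organization of the paper}
Section~\ref{s:dual} proves \eqref{main}, and Section~\ref{s:predual} treats the predual problem. In Section~\ref{s:reg} we pass to the limit in regularized problems while the weights converge weakly in $W^{1,1}$. Section~\ref{s:bilevel} applies this to bilevel optimization. Section~\ref{s:ex} contains the counterexamples.

\section{The dual form of TGV with discontinuous weights}\label{s:dual}

\subsection{Tensor fields of bounded deformation}
Let $\Sy^m$ be the space of symmetric $m$-tensors on $\R^d$, with $\Sy^0=\R$. Its Euclidean product and norm are written $\cdot$ and $|\cdot|_2$. For $Z\in\Sy^m$ and $\xi$ in the unit sphere $\Sp\subset\R^d$ we put $Z[\xi]=Z\cdot\xi^{\otimes m}$. If $Z\neq0$, this homogeneous polynomial vanishes only on a null set for the normalized surface measure $\sigma$.

We write $\E$ for the symmetrized distributional gradient and $-\di$ for its formal adjoint. The space $\BD^m$ consists of all $w\in L^1(\Om,\Sy^m)$ for which $\E w$ is a finite measure. Thus $\BD^0=\BV(\Om)$ and $\BD^1=\BD(\Om)$. We use the following results from \cite{Br,BH}.
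\begin{itemize}
\item[(B1)] A bounded sequence in $\BD^m$ has a subsequence converging in $L^1$ to an element of $\BD^m$.
\item[(B2)] The extension by zero of $w\in\BD^m$ has bounded deformation on $\R^d$.
\item[(B3)] An $\Sy^m$-valued distribution $w$ on $\Om$ belongs to $\BD^m$ if $\E w$ is a finite measure. It is a polynomial if $\E^lw=0$ for some $l$.
\end{itemize}
For every $\xi\in\Sp$ we have
\begin{equation}\label{slice}
\partial_\xi\big(w[\xi]\big)=(\E w)[\xi].
\end{equation}
By slicing \cite[Section 3.11]{AFP}, the measure on the left vanishes on Borel sets whose projection onto $\xi^\perp$ is $\Hd$-null. As $\xi$ is arbitrary,
\begin{equation}\label{ac}
|\E w|_*\ll\Hd\qquad\text{for all }w\in\BD^m .
\end{equation}

A \emph{chain} is a tuple $\bw=(w_0,\dots,w_{k-1})$ with $w_j\in\BD^j$, and we always set $w_k=0$. It is \emph{smooth} if its entries are restrictions of $C_c^\infty(\R^d)$ fields. For nonnegative Borel functions $\bb=(\beta_0,\dots,\beta_{k-1})$ let
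\[
\cR_\bb(\bw)=\sum_{j=1}^k\int_\Om\beta_{k-j}\,d|\E w_{j-1}-w_j|_* .
\]
On smooth chains this does not depend on the choice of Lebesgue representatives.

\subsection{The space $W_0^q(\di^k;\Om)$ and relaxation}
This space is the closure of $C_c^\infty(\Om,\Sy^k)$ in the norm $\sum_{l=0}^k\|\di^lp\|_{L^q}$.

\begin{lemma}\label{l:zero}
A field $p\in L^q(\Om,\Sy^k)$ lies in $W_0^q(\di^k;\Om)$ if and only if its extension by zero satisfies $\di^lp\in L^q(\R^d)$ for all $l\le k$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, let $\chi\in C_c^\infty(\R^d)$. Since $p$ is symmetric, $\di^l(\chi p)$ is a linear combination of contractions of $\nabla^i\chi$ with $\di^{l-i}p$, $0\le i\le l$. The condition is therefore preserved by a partition of unity. A piece supported in a boundary chart acquires compact support in $\Om$ after a small inward translation, and can then be mollified. Translations and mollifications commute with $\di$ and converge in $L^q$.
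\end{proof}

To $p\in W_0^q(\di^k;\Om)$ we associate the $\Sy^j$-valued fields
\begin{equation}\label{pj}
p_j=(-1)^j\di^{k-j}p,\qquad 0\le j\le k .
\end{equation}
Then $p_{j-1}=-\di p_j$, and $p\in K_\ba$ means that $|p_j|\le\alpha_{k-j}$ a.e. for $1\le j\le k$. Define
\[
J_\ba(u)=\inf\{\cR_\ba(\bw):\ \bw\text{ is a smooth chain with }w_0=u\},
\]
with $J_\ba(u)=\infty$ if $u$ is not smooth. The next result requires no regularity of the weights. Its first-order version is in \cite{BDM,HHP}.

\begin{proposition}\label{p:relax}
Let $\ba$ be arbitrary weights and $v\in L^q(\Om)$. Then $\int_\Om uv\,dx\le J_\ba(u)$ for all $u$ if and only if $v=\di^kp$ for some $p\in K_\ba$. Consequently $\TGV^k_\ba$ is the lower semicontinuous envelope of $J_\ba$ in $L^{q'}(\Om)$.
\end{proposition}

\begin{proof}
If $v=\di^kp$ with $p\in K_\ba$, integration by parts gives
\begin{equation}\label{tele}
\int_\Om w_0v\,dx=\sum_{j=1}^k\int_\Om p_j\cdot(\E w_{j-1}-w_j)\,dx\qquad\text{for all smooth chains }\bw,
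\end{equation}
and the right side is at most $\cR_\ba(\bw)$.

Conversely, the inequality implies $|\int_\Om w_0v\,dx|\le\cR_\ba(\bw)$ for smooth chains. Hence $\int_\Om w_0v\,dx$ is a linear function of $(\E w_{j-1}-w_j)_{j=1}^k$. By the Hahn--Banach theorem it extends to $\prod_jL^1(\Om,\Sy^j)$, dominated by $(h_j)\mapsto\sum_j\int_\Om\alpha_{k-j}|h_j|_*\,dx$. So \eqref{tele} holds with some $p_j\in L^\infty$ satisfying $|p_j|\le\alpha_{k-j}$ a.e. Extend these fields and $v$ by zero. Chains with a single nonzero entry show that $\di p_1=-v$ and $\di p_{j+1}=-p_j$ in $\mathcal D'(\R^d)$. By Lemma~\ref{l:zero}, $p=(-1)^kp_k$ lies in $K_\ba$, and $\di^kp=v$.

Finally, $J_\ba$ is convex, nonnegative and positively homogeneous. Its conjugate is therefore the indicator function of $\di^kK_\ba$, and its biconjugate is $\TGV_\ba^k$.
\end{proof}

\subsection{Regular weights}
The $1$-capacity $\cp(A)$ is the infimum of $\|\zeta\|_{W^{1,1}(\R^d)}$ over all $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ a.e. in a neighbourhood of $A$. A function $\beta$ on $\Om$ is \emph{quasi lower semicontinuous} if there are open sets $G$ of arbitrarily small capacity such that $\beta|_{\Om\setminus G}$ is lower semicontinuous. We recall three facts.
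\begin{itemize}
\item[(C1)] The capacity is countably subadditive and outer regular, and it has the same null sets as $\Hd$ \cite{EG}.
\item[(C2)] If $\eta\in W^{1,1}$, then $\Hd$-a.e. point is a Lebesgue point of $\eta$. We write $\tilde\eta$ for the Lebesgue value. If $\eta_n\to\eta$ in $W^{1,1}$, then $\tilde\eta_n\to\tilde\eta$ $\Hd$-a.e. along a subsequence \cite{EG}.
\item[(C3)] If $\alpha\in\BV(\Om)$, then $\Hd$-a.e. point is a Lebesgue point or a jump point \cite{AFP}. The approximate lower limit $\alpha^-$, which equals the Lebesgue value or the smaller trace at these points, is quasi lower semicontinuous \cite{CDLP}; see also \cite[Proposition 4.8]{La}.
\end{itemize}

\begin{definition}
Extend a weight $\alpha$ by zero and denote its mean over a set $A$ by $(\alpha)_A$. Put
\[
\check\alpha(x)=\inf_B\ \limsup_{r\downarrow0}\ (\alpha)_{x+rB},
\]
where $B$ runs through the balls with rational centre and radius. The ball $B$ need not contain the origin. We call $\alpha$ \emph{regular} if $\check\alpha$ is quasi lower semicontinuous on $\Om$.
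\end{definition}

The function $\check\alpha$ is bounded and Borel. It equals the Lebesgue value at Lebesgue points, so $\check\alpha=\alpha$ a.e. By the exterior cone condition, $\check\alpha=0$ on $\partial\Om$. We write $\ca=(\check\alpha_0,\dots,\check\alpha_{k-1})$.

\begin{proposition}\label{p:class}
A weight $\alpha$ is regular in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha$ is continuous in $\Om$;
\item[(ii)] $\alpha\in\BV(\Om)$, and then $\check\alpha=\alpha^-$ $\Hd$-a.e. in $\Om$;
\item[(iii)] $\alpha\in W^{s,\tau}(\Om)$ with $0<s<1$, $1\le\tau<\infty$ and $s\tau>1$.
\end{itemize}
\end{proposition}

\begin{proof}
Case (i) is clear. In (ii), at a jump point $(\alpha)_{x+rB}$ converges to a convex combination of the traces. The limit is the smaller trace when $B$ lies in the corresponding half-space. Now use (C3) and (C1).

For (iii), let $\nu$ be the finite measure on $\Om$ with density $x\mapsto\int_\Om|\alpha(x)-\alpha(y)|^\tau|x-y|_2^{-d-s\tau}dy$. For $L>0$ consider the open set
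\[
G_L=\{x\in\R^d:\ \nu(B_r(x))>Lr^{d-1}\text{ for some }r\le1\}.
\]
Since $\cp(B_{5r})\le Cr^{d-1}$ for $r\le1$, Vitali's covering lemma gives $\cp(G_L)\le C\nu(\Om)/L$. If $x\notin G_L$, $r\le1$ and $B=B_r(x)\subset\Om$, Jensen's inequality yields
\[
\big(|\alpha-(\alpha)_B|\big)_B\le C\big(r^{s\tau-d}\nu(B)\big)^{1/\tau}\le CL^{1/\tau}r^{s-1/\tau}.
\]
These bounds are summable over dyadic radii. Hence every point of $\Om\setminus G_L$ is a Lebesgue point, and the continuous functions $x\mapsto(\alpha)_{B_{2^{-i}}(x)}$ converge to $\check\alpha$ locally uniformly on $\Om\setminus G_L$.
\end{proof}

\subsection{Weighted total deformation}
We first bound the pairing of Anzellotti \cite{An} and of Kohn and Temam \cite{KT} in terms of $\check\alpha$.

\begin{proposition}\label{p:pair}
Let $\ba$ be arbitrary weights, $p\in K_\ba$, and $\bw$ a chain with $w_0\in L^{q'}(\Om)$. For $1\le j\le k$ there is a finite measure $[p,\bw]_j$ on $\Om$ such that
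\begin{equation}\label{pair}
\int_\Om\chi\,d[p,\bw]_j=-\int_\Om w_{j-1}\cdot\di(\chi p_j)\,dx-\int_\Om\chi\,p_j\cdot w_j\,dx\qquad\text{for }\chi\in C_c^\infty(\R^d).
\end{equation}
It satisfies $\big|[p,\bw]_j\big|\le\check\alpha_{k-j}\,|\E w_{j-1}-w_j|_*$, and
\begin{equation}\label{sum}
\int_\Om w_0\,\di^kp\,dx=\sum_{j=1}^k[p,\bw]_j(\Om).
\end{equation}
In particular, $\TGV_\ba^k(w_0)\le\cR_\ca(\bw)$.
\end{proposition}

\begin{proof}
Extend all fields by zero. By (B2), $\mu=\E w_{j-1}-w_j$ is a finite measure on $\R^d$, supported in $\overline\Om$. Denote the right side of \eqref{pair} by $\ell(\chi)$. Fix a rational ball $B$ and set $p_j^r(x)=(p_j)_{x+rB}$. This field is Lipschitz, so
\[
\int\chi\,p_j^r\cdot d\mu=-\int w_{j-1}\cdot\di(\chi p^r_j)\,dx-\int\chi\,p^r_j\cdot w_j\,dx .
\]
As $r\downarrow0$, $p_j^r\to p_j$ boundedly a.e. By Lemma~\ref{l:zero}, $\di p_j^r(x)=-(p_{j-1})_{x+rB}$. This converges to $\di p_j$ in $L^q$ if $j=1$, and boundedly a.e. if $j\ge2$. The right side therefore tends to $\ell(\chi)$, and Fatou's lemma gives
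\[
|\ell(\chi)|\le\int|\chi(x)|\,\limsup_{r\downarrow0}\,(\alpha_{k-j})_{x+rB}\ d|\mu|_*(x).
\]
Thus $\ell$ is a measure with a density with respect to $|\mu|_*$. Since $\ell$ does not depend on $B$ and there are countably many $B$, the density is bounded in modulus by $\check\alpha_{k-j}$. In particular $\ell$ does not charge $\partial\Om$. Taking $\chi=1$ near $\overline\Om$ gives $[p,\bw]_j(\Om)=\int_\Om(w_{j-1}\cdot p_{j-1}-w_j\cdot p_j)\,dx$, and summation yields \eqref{sum}.
\end{proof}

We now construct the averaged truncation. Fix $m\ge0$. The linear map $MQ=\int_\Sp Q[\xi]\,\xi^{\otimes(m+1)}d\sigma$ on $\Sy^{m+1}$ is invertible, because $MQ\cdot Q=\int_\Sp Q[\xi]^2d\sigma$. The function $\pi(P,\xi)=(M^{-1}P)[\xi]$ is linear in $P$ and satisfies
\begin{equation}\label{resol}
P=\int_\Sp\pi(P,\xi)\,\xi^{\otimes(m+1)}\,d\sigma(\xi)\qquad\text{for }P\in\Sy^{m+1}.
\end{equation}
For $N\ge2$ define
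\[
\theta_N(t)=\max\Big\{0,\min\Big\{1,\,2-\frac{\log|t|}N\Big\}\Big\},\qquad\theta_N(0)=1,\qquad\Theta_N(t)=\int_0^t\theta_N(t')\,dt' .
\]
Then $\Theta_N$ is bounded, $1$-Lipschitz and of class $C^1$, and $\Theta_N(t)=t$ for $|t|\le e^N$. For $P\in\Sy^{m+1}$ and $Z\in\Sy^m$ put
\[
A_N(P,Z)=\int_\Sp\theta_N(Z[\xi])\,\pi(P,\xi)\,\xi^{\otimes(m+1)}\,d\sigma(\xi).
\]

\begin{lemma}\label{l:trunc}
There are numbers $\omega_N\to0$ such that $|A_N(P,Z)|\le(1+\omega_N)|P|$ for all $P$ and $Z$.
\end{lemma}

\begin{proof}
Let $\kappa(\delta)=\sup_{|Z|_2=1}\sigma\{\xi:|Z[\xi]|\le\delta\}$. We claim that $\kappa(\delta)\to0$ as $\delta\downarrow0$. By compactness it suffices to consider unit tensors $Z_i\to Z$ and $\delta_i\to0$. Then
\[
\{|Z_i[\xi]|\le\delta_i\}\subset\{|Z[\xi]|\le\delta_i+|Z_i-Z|_2\},
\]
and the measure of the latter set tends to $\sigma\{Z[\xi]=0\}=0$.

For $Z=0$ we have $A_N(P,Z)=P$. For $Z\ne0$, we have $|Z|_2/N\le|Z[\xi]|\le|Z|_2$ outside a set of directions of measure at most $\kappa(1/N)$. There $|\theta_N(Z[\xi])-\theta_N(|Z|_2)|\le N^{-1}\log N$. By \eqref{resol},
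\[
\big|A_N(P,Z)-\theta_N(|Z|_2)P\big|\le C\big(\kappa(1/N)+N^{-1}\log N\big)|P| .
\]
Since $0\le\theta_N\le1$, the assertion follows.
\end{proof}

For $m=0$, lower semicontinuity with quasi lower semicontinuous coefficients is due to \cite{ADF}; see also \cite{La}. The passage from (i) to (ii) below is the capacitary cut-off used in that scalar theory. No bound on $|\E w_n|_*(\Om)$ is assumed.

\begin{proposition}\label{p:lsc}
Let $w_n,w\in\BD^m$ with $w_n\to w$ in $L^1$, and let $g_n\to g$ in $L^1(\Om,\Sy^{m+1})$.
\begin{itemize}
\item[(i)] If $\eta_n\rightharpoonup\eta$ weakly in $W^{1,1}(\Om)$ and $0\le\eta_n\le C$, then
\[
\int_\Om\tilde\eta\,d|\E w-g|_*\le\liminf_{n\to\infty}\int_\Om\tilde\eta_n\,d|\E w_n-g_n|_* .
\]
\item[(ii)] If $\beta\ge0$ is bounded, Borel and quasi lower semicontinuous, then
\[
\int_\Om\beta\,d|\E w-g|_*\le\liminf_{n\to\infty}\int_\Om\beta\,d|\E w_n-g_n|_* .
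\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) After passing to a subsequence, the lower limit is a limit, and $w_n\to w$ and $\eta_n\to\eta$ a.e. Fix $\psi\in C_c^\infty(\Om,\Sy^{m+1})$ with $|\psi|\le1$, and set $\phi_n=\eta_n\psi$ and $\phi=\eta\psi$. Consider
\[
\Lambda_N(\phi,w,g)=-\int_\Sp\int_\Om\Theta_N(w[\xi])\,\pi(\partial_\xi\phi,\xi)\,dx\,d\sigma(\xi)-\int_\Om A_N(\phi,w)\cdot g\,dx .
\]
Let $\rho_\delta$ be a standard radial mollifier.

\emph{Step 1: continuity for fixed $N$.} The first term has the form $\int_\Om\Psi_N(w)\cdot\nabla\phi\,dx$ with $\Psi_N$ bounded and continuous. The gradients $\nabla\phi_n$ converge weakly in $L^1$, so they are equi-integrable. By Egorov's theorem, $\int_\Om(\Psi_N(w_n)-\Psi_N(w))\cdot\nabla\phi_n\,dx\to0$. Moreover $A_N(\phi_n,w_n)\to A_N(\phi,w)$ boundedly a.e. Hence
\begin{equation}\label{st1}
\lim_{n\to\infty}\Lambda_N(\phi_n,w_n,g_n)=\Lambda_N(\phi,w,g).
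\end{equation}

\emph{Step 2: an upper bound.} Fix $n$ and put $v=w_n*\rho_\delta$ and $h=g_n*\rho_\delta$, which are smooth near the support of $\psi$ for small $\delta$. Integration by parts, \eqref{slice} and Lemma~\ref{l:trunc} give
\[
\Lambda_N(\phi_n,v,h)=\int_\Om A_N(\phi_n,v)\cdot(\E v-h)\,dx\le(1+\omega_N)\int_\Om\eta_n*\rho_\delta\ d|\E w_n-g_n|_* ,
\]
where $\eta_n$ is extended by zero. Let $\delta\downarrow0$. The left side converges as in Step 1. The right side converges by (C2), \eqref{ac} and dominated convergence. Thus
\begin{equation}\label{st2}
\Lambda_N(\phi_n,w_n,g_n)\le(1+\omega_N)\int_\Om\tilde\eta_n\,d|\E w_n-g_n|_* .
\end{equation}

\emph{Step 3: removal of the truncation.} Fix $\xi$, and let $\nu=(\E w)[\xi]$ and $\nu_N=\partial_\xi\big(\Theta_N(w[\xi])\big)$. Mollifying $w$ and using $0\le\theta_N\le1$ shows that $\nu_N$ is a measure with $|\nu_N|\le|\nu|$. Also $\nu_N\to\nu$ as distributions, since $\Theta_N(w[\xi])\to w[\xi]$ in $L^1$. As $C_c^\infty(\Om)$ is dense in $L^1(|\nu|)$, it follows that $\int b\,d\nu_N\to\int b\,d\nu$ for every bounded Borel function $b$.

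Test $\nu_N$ with $\pi(\phi*\rho_\delta,\xi)$ and let $\delta\downarrow0$. Boundedness of $\Theta_N$, (C2) and \eqref{ac} yield
\[
-\int_\Om\Theta_N(w[\xi])\,\pi(\partial_\xi\phi,\xi)\,dx=\int_\Om\pi(\tilde\phi,\xi)\,d\nu_N\ \xrightarrow{N\to\infty}\ \int_\Om\pi(\tilde\phi,\xi)\,\xi^{\otimes(m+1)}\cdot d\E w .
\]
These integrals are bounded uniformly in $N$ and $\xi$. We integrate over $\xi$ and apply \eqref{resol}. Since $A_N(\phi,w)\to\phi$ boundedly a.e., we obtain
\begin{equation}\label{st3}
\lim_{N\to\infty}\Lambda_N(\phi,w,g)=\int_\Om\tilde\eta\,\psi\cdot d(\E w-g).
\end{equation}
Now let $n\to\infty$ and then $N\to\infty$ in \eqref{st2}, using \eqref{st1} and \eqref{st3}. The supremum over $\psi$ gives (i).

(ii) Choose open sets $G_i\not\supset\Om$ with $\cp(G_i)\to0$ such that $\beta|_{\Om\setminus G_i}$ is lower semicontinuous. Choose $\zeta_i\to0$ in $W^{1,1}(\R^d)$ with $0\le\zeta_i\le1$ and $\zeta_i=1$ a.e. on $G_i$. By (C2) we may assume that $\tilde\zeta_i\to0$ $\Hd$-a.e. The Lipschitz functions
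\[
\beta_{i,L}(x)=\inf_{y\in\Om\setminus G_i}\big(\beta(y)+L|x-y|_2\big)
\]
increase to $\beta$ on $\Om\setminus G_i$ as $L\to\infty$. The function $\eta=(1-\zeta_i)\beta_{i,L}$ is a weight in $W^{1,1}(\Om)$. It satisfies $\tilde\eta\le\beta$ $\Hd$-a.e., because $\tilde\eta=0$ on $G_i$. By (i) and \eqref{ac},
\[
\int_\Om(1-\tilde\zeta_i)\beta_{i,L}\,d|\E w-g|_*\le\liminf_{n\to\infty}\int_\Om\beta\,d|\E w_n-g_n|_* .
\]
Let $L\to\infty$ and then $i\to\infty$.
\end{proof}

\subsection{Weighted TGV of arbitrary order}
We work under the hypothesis
\begin{equation}\label{H}
\alpha_0,\dots,\alpha_{k-2}\ge c>0\ \text{ a.e.},\qquad\alpha_{k-1}\text{ is regular and not a.e. zero}.
\end{equation}

\begin{lemma}\label{l:comp}
Assume \eqref{H}, and let $\bw^n$ be chains for which $\|w_0^n\|_{L^1}+\cR_\ca(\bw^n)$ is bounded. Then $(w_j^n)_n$ is bounded in $\BD^j$ for $1\le j<k$. If $\alpha_{k-1}\ge c$, this also holds for $j=0$.
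\end{lemma}

\begin{proof}
The measures $\E w_j^n-w_{j+1}^n$, $1\le j<k$, are bounded. So is $Dw_0^n-w_1^n$ if $\alpha_{k-1}\ge c$. It therefore suffices to bound $t_n=\sum_{j=1}^{k-1}\|w_j^n\|_{L^1}$.

Suppose $t_n\to\infty$ along a subsequence. By (B1) we may assume that $w_j^n/t_n\to v_j$ in $L^1$ for $j\ge1$. The limits satisfy $\E v_j=v_{j+1}$, $v_k=0$ and $\sum_j\|v_j\|_{L^1}=1$. By (B3), $v_1$ is a nonzero polynomial, so $v_1\ne0$ a.e. But $w_0^n/t_n\to0$ in $L^1$, and Proposition~\ref{p:lsc}(ii) gives
\[
\int_\Om\alpha_{k-1}|v_1|_*\,dx\le\liminf_{n\to\infty}t_n^{-1}\cR_\ca(\bw^n)=0 .
\]
This contradicts \eqref{H}.
\end{proof}

Applied to constant weights, the lemma and Proposition~\ref{p:relax} show that $\TGV_\ba^k=\infty$ outside $\BV(\Om)$ whenever all weights are bounded away from zero.

\begin{theorem}\label{t:main}
Assume \eqref{H}. Then for every $u\in\BV(\Om)\cap L^{q'}(\Om)$,
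\begin{equation}\label{formula}
\TGV_\ba^k(u)=\inf\Big\{\sum_{j=1}^k\int_\Om\check\alpha_{k-j}\,d|\E w_{j-1}-w_j|_*:\ w_j\in\BD^j,\ w_0=u,\ w_k=0\Big\}.
\end{equation}
If all weights are regular, the infimum is attained. This applies in particular when each weight belongs to $\BV(\Om)$ or to some $W^{s,\tau}(\Om)$ with $s\tau>1$.
\end{theorem}

\begin{proof}
Proposition~\ref{p:pair} gives ``$\le$'', so $\TGV^k_\ba(u)$ is finite. By Proposition~\ref{p:relax} there are smooth chains $\bw^n$ with $w_0^n\to u$ in $L^{q'}$ and $\cR_\ca(\bw^n)\to\TGV_\ba^k(u)$. By Lemma~\ref{l:comp} and (B1), a subsequence converges in $L^1$ to a chain $\bw$ with $w_0=u$.

If all weights are regular, Proposition~\ref{p:lsc}(ii) applies to each of the $k$ terms. It gives $\cR_\ca(\bw)\le\TGV_\ba^k(u)$, so \eqref{formula} holds and $\bw$ is a minimizer.

Under \eqref{H} alone, it still applies to the first term:
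\[
\lim_{n\to\infty}\int_\Om\check\alpha_{k-1}\,d|Du-w_1^n|_*=\int_\Om\check\alpha_{k-1}\,d|Du-w_1|_*\le\liminf_{n\to\infty}\int_\Om\check\alpha_{k-1}\,d|Dw_0^n-w_1^n|_* .
\]
The remaining terms do not involve $w_0^n$. Hence $\limsup_n\cR_\ca(u,w_1^n,\dots,w_{k-1}^n)\le\TGV_\ba^k(u)$, which proves \eqref{formula}.
\end{proof}

\begin{remark}
(a) The lower bound in \eqref{H} cannot simply be omitted. For $k=2$ and $\ba=(0,1)$, the left side of \eqref{formula} is zero and the right side is at least $|D^su|_*(\Om)$, where $D^su$ is the singular part of $Du$.

(b) Let $\alpha_l\in\BV(\Om)$, $\alpha_l\ge c$, be possibly unbounded, and restrict \eqref{TGV} to fields with $\di^lp\in L^\infty$ for $l<k$. Then \eqref{formula} holds with a minimum and with $\alpha_l^-$ in place of $\check\alpha_l$. Indeed, the left side is $S=\sup_n\TGV^k_{\min\{\ba,n\}}(u)$, which gives ``$\le$''. If $S<\infty$, Lemma~\ref{l:comp} shows that optimal chains for the weights $\min\{\ba,n\}$ converge in $L^1$, along a subsequence, to a chain $\bw$. Proposition~\ref{p:lsc}(ii) gives $\cR_{\min\{\ba^-,L\}}(\bw)\le S$ for every $L$, and we let $L\to\infty$.
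\end{remark}

We finally compare \eqref{TGV} with the functional $\TGV_\ba^{k,\mathrm{sm}}$ obtained by admitting only $p\in K_\ba\cap C_c^\infty(\Om,\Sy^k)$. Let $\alpha^\circ(x)=\lim_{r\downarrow0}\einf_{B_r(x)}\alpha$ for $x\in\Om$. This function is lower semicontinuous, and $\alpha^\circ\le\check\alpha$.

\begin{proposition}\label{p:smooth}
Let all weights be regular and bounded away from zero. Then
\begin{equation}\label{sm}
\TGV_\ba^{k,\mathrm{sm}}(u)=\min\{\cR_{\ba^\circ}(\bw):\ w_0=u\}\qquad\text{for }u\in L^{q'}(\Om),
\end{equation}
with $\min\emptyset=\infty$. The equality $\TGV_\ba^{k,\mathrm{sm}}=\TGV_\ba^k$ holds if $\alpha_l^\circ=\check\alpha_l$ $\Hd$-a.e. for all $l$. It fails if $\alpha^\circ_{k-1}<\check\alpha_{k-1}$ on a subset of a hyperplane with positive $\Hd$ measure.
\end{proposition}

The proof is given in Appendix~\ref{app}. For continuous weights and $k=2$ we recover \cite[Propositions 2.1 and 2.2]{HPRS}.

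\section{The predual problem with discontinuous weights}\label{s:predual}

In Sections~\ref{s:predual}--\ref{s:bilevel} all weights are at least $c>0$, and we assume that
\begin{equation}\label{T}
\|u\|_{L^{q'}}\le C\big(\|Tu\|_{L^2}+\TGV^k_{(1,\dots,1)}(u)\big)\qquad\text{for all }u\in L^{q'}(\Om).
\end{equation}
This is trivial for denoising, where $q=2$ and $T=\mathrm{Id}$. It also holds if $q\ge d$ and $T$ is injective on the polynomials of degree less than $k$, because TGV then controls the $L^{q'}$ distance to these polynomials \cite{BH}. The predual of \eqref{P} is
\begin{equation}\label{D}
\text{maximize}\quad\int_\Om zf\,dx-\frac12\|z\|_{L^2}^2\quad\text{over }(z,p)\in L^2(\Om)\times K_\ba\ \text{ with }T^*z=\di^kp .
\end{equation}
If $T^*T$ is invertible, as assumed in \cite{HPRS}, the best $z$ for given $p$ is $f-T(T^*T)^{-1}(T^*f-\di^kp)$. Eliminating $z$ then gives the predual problem of \cite{HPRS}, up to the sign of the objective. For chains with $w_0\in L^{q'}(\Om)$ put
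\[
\cJ_{\ba,0}(\bw)=\frac12\|Tw_0-f\|_{L^2}^2+\cR_\ca(\bw).
\]

\begin{proposition}\label{p:predual}
For measurable weights, \eqref{P} has a solution in $\BV(\Om)$, \eqref{D} has a solution, and the two optimal values agree.

If all weights are regular, this value is also the minimum of $\cJ_{\ba,0}$. A chain $\bw$ and a feasible pair $(z,p)$ are then both optimal if and only if
\begin{equation}\label{opt}
z=f-Tw_0,\qquad[p,\bw]_j=\check\alpha_{k-j}\,|\E w_{j-1}-w_j|_*\quad\text{as measures, for }1\le j\le k .
\end{equation}
\end{proposition}

\begin{proof}
The objective of \eqref{P} is weakly lower semicontinuous, and it is coercive by \eqref{T}. So it has a minimizer, which lies in $\BV(\Om)$. For any $u$ and any feasible $(z,p)$, the primal objective minus the predual objective equals
\begin{equation}\label{gap}
\frac12\|Tu-f+z\|_{L^2}^2+\Big(\TGV_\ba^k(u)-\int_\Om u\,\di^kp\,dx\Big)\ge0 .
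\end{equation}
Let $u$ be a minimizer and $z=f-Tu$. Then $T^*z\in\partial\TGV_\ba^k(u)$. By homogeneity, $\int_\Om v\,T^*z\,dx\le\TGV_\ba^k(v)$ for all $v$, with equality for $v=u$. Since $\TGV_\ba^k\le J_\ba$, Proposition~\ref{p:relax} provides $p\in K_\ba$ with $\di^kp=T^*z$. For this pair \eqref{gap} vanishes.

For regular weights, Theorem~\ref{t:main} shows that $\cJ_{\ba,0}$ attains the same optimal value. By \eqref{sum}, the difference between $\cJ_{\ba,0}(\bw)$ and the predual objective is
\[
\frac12\|Tw_0-f+z\|_{L^2}^2+\sum_{j=1}^k\Big(\check\alpha_{k-j}|\E w_{j-1}-w_j|_*-[p,\bw]_j\Big)(\Om).
\]
The measures in the sum are nonnegative by Proposition~\ref{p:pair}. Hence the difference is zero exactly when \eqref{opt} holds.
\end{proof}

\section{Regularized problems with varying weights}\label{s:reg}

Let $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_3)\in(0,\infty)^3$. On each tensor space fix a convex function $\varphi_{\epsilon_1}$ with $|\cdot|_*-\epsilon_1\le\varphi_{\epsilon_1}\le|\cdot|_*$, for instance a Huber function. For chains with entries in $H^1$ and $w_0\in L^{q'}(\Om)$ set
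\begin{align*}
\cJ_{\ba,\epsilon}(\bw)={}&\frac12\|Tw_0-f\|_{L^2}^2+\sum_{j=1}^k\int_\Om\alpha_{k-j}\,\varphi_{\epsilon_1}(\E w_{j-1}-w_j)\,dx\\
&+\epsilon_2\|\nabla w_0\|_{L^2}^2+\epsilon_3\sum_{j=1}^{k-1}\|w_j\|_{H^1}^2 .
\end{align*}
For $k=2$ this includes the regularized primal problem of \cite[Section 4.1]{HPRS}. Minimizers exist by \eqref{T} and the direct method. By strict convexity of the data term in $Tw_0$, they all have the same value of $Tw_0$, which we call $y_\epsilon(\ba)$. We define $y_0(\ba)$ in the same way from $\cJ_{\ba,0}$.

\begin{proposition}\label{p:stab}
Let $\ba^n\rightharpoonup\ba$ weakly in $W^{1,1}(\Om)^k$ with $c\le\alpha_l^n\le C$. Let $\epsilon^n\in(0,\infty)^3\cup\{0\}$ tend to $0$, and let $\bw^n$ minimize $\cJ_{\ba^n,\epsilon^n}$. Then a subsequence of $(\bw^n)$ converges in $L^1$ to a minimizer of $\cJ_{\ba,0}$, and $y_{\epsilon^n}(\ba^n)\to y_0(\ba)$ strongly in $L^2(\Om)$.
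\end{proposition}

\begin{proof}
On each smooth chain, $\cJ_{\ba^n,\epsilon^n}$ converges to $\cJ_{\ba,0}$. By Propositions~\ref{p:relax} and~\ref{p:predual}, the infimum of $\cJ_{\ba,0}$ over smooth chains is $\min\cJ_{\ba,0}$. Since $\cJ_{\ba^n,0}\le\cJ_{\ba^n,\epsilon^n}+Ck|\Om|\epsilon_1^n$, we get
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\cJ_{\ba^n,0}(\bw^n)\le\min\cJ_{\ba,0}.
\end{equation}
By \eqref{T} and Proposition~\ref{p:pair}, $(w_0^n)$ is bounded in $L^{q'}$. Lemma~\ref{l:comp} with constant weights gives a subsequence and a chain $\bw$ such that $\bw^n\to\bw$ in $L^1$ and $w_0^n\rightharpoonup w_0$ in $L^{q'}$. Weak lower semicontinuity of the norm and Proposition~\ref{p:lsc}(i) give
\[
\|Tw_0-f\|_{L^2}\le\liminf_{n\to\infty}\|Tw_0^n-f\|_{L^2},\qquad\cR_\ca(\bw)\le\liminf_{n\to\infty}\cR_{\ca^n}(\bw^n).
\]
In view of \eqref{limsup}, $\bw$ is a minimizer and $\|Tw_0^n-f\|_{L^2}\to\|Tw_0-f\|_{L^2}$. So $Tw_0^n\to y_0(\ba)$ strongly. The limit does not depend on the subsequence, hence the whole sequence $(Tw_0^n)$ converges.
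\end{proof}

\section{A bilevel scheme with exact lower level}\label{s:bilevel}

Let $\underline\alpha_l,\overline\alpha_l\in L^\infty(\Om)$ with $\underline\alpha_l\ge c>0$, and assume that
\[
\mathcal A_{ad}=\{\ba\in H^1(\Om)^k:\ \underline\alpha_l\le\alpha_l\le\overline\alpha_l\text{ a.e. for all }l\}
\]
is nonempty. Given $\lambda_l>0$ and a continuous function $\Phi:L^2(\Om)\to[0,\infty)$, consider
\[
\text{minimize}\quad I_\epsilon(\ba)=\Phi(y_\epsilon(\ba))+\sum_{l=0}^{k-1}\frac{\lambda_l}2\|\alpha_l\|_{H^1}^2\quad\text{over }\ba\in\mathcal A_{ad}.
\]
The localized-residual objective of \cite{HPRS} is a continuous function of $Tu\in L^2(\Om)$, so it is of this form. For $\epsilon=0$ the lower level is \eqref{P} itself.

\begin{proposition}
The functional $I_0$ has a minimizer in $\mathcal A_{ad}$. Suppose that $\epsilon^n\to0$ and that $\ba^n\in\mathcal A_{ad}$ satisfy $I_{\epsilon^n}(\ba^n)-\inf I_{\epsilon^n}\to0$. Then $\inf I_{\epsilon^n}\to\min I_0$, and a subsequence of $(\ba^n)$ converges strongly in $H^1(\Om)^k$ to a minimizer of $I_0$.
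\end{proposition}

\begin{proof}
By Proposition~\ref{p:stab}, $I_{\epsilon^n}\to I_0$ pointwise. Hence $\limsup_nI_{\epsilon^n}(\ba^n)\le\inf I_0$, and $(\ba^n)$ is bounded in $H^1$. Take any subsequence converging weakly, with limit $\ba\in\mathcal A_{ad}$. Proposition~\ref{p:stab} gives $\Phi(y_{\epsilon^n}(\ba^n))\to\Phi(y_0(\ba))$, so $I_0(\ba)\le\liminf_nI_{\epsilon^n}(\ba^n)$. Thus $\ba$ minimizes $I_0$, and both the objective values and the $H^1$ norms converge. The choice $\epsilon^n=0$ proves existence.
\end{proof}

\section{Counterexamples}\label{s:ex}

\subsection{Sharpness on the Sobolev scale}
Theorem~\ref{t:main} covers $W^{s,\tau}$ weights when $s=1$ or $s\tau>1$. In all other cases with $0<s\le1$, each of its two conclusions can fail. We use a dense family of thin layers, a classical source of relaxation effects for discontinuous coefficients; compare \cite{AB}.

\begin{proposition}
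Let $\Om=(0,1)^d$, $0<s<1$, $\tau\ge1$ and $s\tau\le1$. Let $|\cdot|_*$ be an entrywise $\ell^r$ norm, $1\le r\le\infty$. There is $\eta\in W^{s,\tau}(\Om)$ with $1\le\eta\le2$ and the following properties.
\begin{itemize}
\item[(i)] Let $k\ge1$ and $\ba=(1,\dots,1,\eta)$. For all nonnegative Borel functions $\bb$ with $\bb=\ba$ a.e., there is a bounded $u\in\BV(\Om)$ with $\TGV_\ba^k(u)<\inf_{w_0=u}\cR_\bb(\bw)$.
\item[(ii)] Let $k=2$. There is $u\in C^1(\overline\Om)$ such that $\inf_{w\in\BD(\Om)}\cR_{(\beta,5)}(u,w)$ is not attained for any Borel function $\beta\ge1$ with $\beta=\eta$ a.e.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\chi\in C_c^\infty(\R,[0,1])$ equal to $1$ near $0$. As $\delta\downarrow0$, $\chi(\cdot/\delta)$ tends to $0$ in $L^\tau$, and its $W^{s,\tau}$ seminorm is a multiple of $\delta^{1/\tau-s}$. If $s\tau<1$, it tends to $0$ in $W^{s,\tau}(\R)$. If $s\tau=1$, the space is reflexive, the convergence is weak, and Mazur's lemma applies. In both cases we find $\chi_i\in C_c^\infty(\R,[0,1])$, equal to $1$ near $0$, with $\sum_i\|\chi_i\|_{W^{s,\tau}}<1/2$.

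Let $(t_i)$ enumerate $\mathbb Q\cap(0,1)$, and set
\[
\zeta=\min\Big\{1,\sum_i\chi_i(\cdot-t_i)\Big\},\qquad\eta(x)=2-\zeta(x_d).
\]
Then $\zeta\in W^{s,\tau}(\R)$, and hence $\eta\in W^{s,\tau}(\Om)$. Moreover $\int_0^1\zeta\,dt<1/2$, and $\zeta=1$ on an open set $U$ containing all $t_i$.

(i) Let $u_t$ be the characteristic function of $\{x_d>t\}$. Proposition~\ref{p:pair}, applied to the chain $(u_t,0,\dots,0)$, gives $\TGV_\ba^k(u_t)\le1$ for $t\in U\cap(0,1)$. By lower semicontinuity this holds for every $t\in(0,1)$. By Fubini's theorem, for a.e. $t$ we have $\beta_{k-1}=2-\zeta(t)$ $\Hd$-a.e. on $\{x_d=t\}$. As $Du_t$ is singular, every chain with $w_0=u_t$ then satisfies $\cR_\bb(\bw)\ge2-\zeta(t)$. This exceeds $1$ for a set of $t$ of positive measure.

(ii) Let $h(t)=\max\{\frac14,\min\{t,\frac34\}\}$, and choose $u$ with $\nabla u=h(x_d)e_d$. Since $U$ is open and dense in $(0,1)$, $h$ is the $L^1(0,1)$ limit of smooth nondecreasing functions $h_n$ with values in $[\frac14,\frac34]$ and with $h_n'$ supported in $U$. The fields $w=h_n(x_d)e_d$ show that the infimum is at most $\frac12$.

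Let $\psi(t)=\min\{4t,1,4(1-t)\}$, so that $-\int_0^1\psi'h\,dt=\frac12$. For $w\in\BD(\Om)$, integration by parts on lines parallel to $e_d$ gives
\[
|\E w|_*(\Om)\ge|\partial_d(w\cdot e_d)|(\Om)\ge-\int_\Om\psi'(x_d)\,w\cdot e_d\,dx\ge\frac12-4\int_\Om|\nabla u-w|_*\,dx .
\]
Hence $\cR_{(\beta,5)}(u,w)\ge\frac12+\int_\Om|\nabla u-w|_*\,dx$. The infimum is therefore $\frac12$, and only $w=\nabla u$ could attain it. But $\cR_{(\beta,5)}(u,\nabla u)=\int_{1/4}^{3/4}(2-\zeta)\,dt>\frac12$.
\end{proof}

\subsection{Failure of density for $H^1$ weights}
The density of smooth fields proved in \cite{HPRS} does not extend to Sobolev weights, which is why \eqref{TGV} is formulated in $W_0^q(\di^k;\Om)$. Related counterexamples for sets defined by discontinuous pointwise bounds are given in \cite{HRR}.

\begin{proposition}\label{p:generic}
Let $0<a<b$ and $\mathcal A=\{\eta\in H^1(\Om):a\le\eta\le b\}$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal A$ such that $\TGV_\ba^{k,\mathrm{sm}}\ne\TGV_\ba^k$ whenever $\ba\in\mathcal A^k$ and $\alpha_{k-1}\in\mathcal G$.
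\end{proposition}

\begin{proof}
For a rational ball $B\subset\Om$ and $i\ge1$, the set $\{\eta\in\mathcal A:\einf_B\eta<a+1/i\}$ is open in $\mathcal A$. It is also dense. Indeed, since $d\ge2$, there are $\zeta_n\to0$ in $H^1$ with $0\le\zeta_n\le1$ and $\zeta_n=1$ near the centre of $B$, and then $\eta-\zeta_n(\eta-a)\to\eta$ in $H^1$.

Let $\mathcal G$ be the intersection of all these sets with $\mathcal A\setminus\{a\}$. It is a dense $G_\delta$ by Baire's theorem. For $\eta\in\mathcal G$ we have $\eta^\circ\equiv a$, while $\{\check\eta>a\}$ has positive Lebesgue measure. Fubini's theorem and Proposition~\ref{p:smooth} finish the proof.
\end{proof}

\section{Conclusion}

The dualization of weighted TGV extends from continuous weights to weights of bounded variation, at every order, and its range of validity on the Sobolev scale is now known exactly. Bounded $H^1$ weights can therefore be selected by bilevel optimization without smoothing the lower level. For an individual weight, regularity is a sufficient condition, and we do not claim that it is necessary. We have not treated norms that vary with $x$, nor the $H_0^2$-regularized predual problem of \cite{HPRS}, whose consistency proof uses the density of smooth fields.

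\appendix

\section{Proof of Proposition \ref{p:smooth}}\label{app}

The argument for \eqref{sm} is the duality argument of \cite{BH,HPRS}; compare \cite{DFFI} for lower semicontinuous weights. A continuous field satisfies $|\phi|\le\alpha$ a.e. if and only if $|\phi|\le\alpha^\circ$ everywhere. Integration by parts therefore gives ``$\le$'' in \eqref{sm}.

Suppose $S=\TGV_\ba^{k,\mathrm{sm}}(u)<\infty$. Equip $\prod_{j=1}^kC_0(\Om,\Sy^j)$ with the norm $\max_j\sup_\Om|\phi_j|/\alpha^\circ_{k-j}$. Each $\alpha_l^\circ$ is an increasing limit of positive continuous functions, so the dual norm is $\sum_j\int_\Om\alpha^\circ_{k-j}\,d|\mu_j|_*$. On the subspace of tuples $(p_1,\dots,p_k)$ given by \eqref{pj} with $p\in C_c^\infty(\Om,\Sy^k)$, the functional $\int_\Om u\,\di^kp\,dx$ has norm $S$. The Hahn--Banach theorem yields finite measures $\mu_j$ with
\[
\sum_{j=1}^k\int_\Om\alpha_{k-j}^\circ\,d|\mu_j|_*=S,\qquad\E^ku=\sum_{j=1}^k\E^{k-j}\mu_j\quad\text{in }\mathcal D'(\Om).
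\]
Define distributions by $w_0=u$ and $w_j=\E w_{j-1}-\mu_j$. Then $w_k=0$, and (B3) gives $w_j\in\BD^j$ by downward induction. This chain has $\cR_{\ba^\circ}(\bw)=S$, which proves \eqref{sm}.

The condition for equality follows from \eqref{ac} and Theorem~\ref{t:main}. For the last assertion, let $u$ be the characteristic function of a half-space bounded by the given hyperplane, and let $\bw$ be optimal in \eqref{formula}. Since $Du$ is singular,
\[
\TGV_\ba^k(u)-\TGV_\ba^{k,\mathrm{sm}}(u)\ge\cR_\ca(\bw)-\cR_{\ba^\circ}(\bw)\ge\int_\Om(\check\alpha_{k-1}-\alpha_{k-1}^\circ)\,d|Du|_*>0 .
\]
This completes the proof.\qed

\end{document}
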